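# Failure of $L^q$ Gradient Estimates for Multi-phase Stokes Flow with Smooth Controls and Large Viscosity Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar Stokes system with a transported viscosity $m\le\eta\le M$ is considered. For every $q>2$ and every ratio $M/m$ above a threshold depending on $q$, a $C^\infty$ control and a solution starting from rest are constructed such that the velocity gradient lies outside $L^q$ at every positive time. The viscosity takes values in the interval $[m,M]$ and is smooth away from one point. Hence no exponent above the energy exponent $2$ is valid for all contrasts, and the $L^3$ condition used by Kunisch and Lu in optimal control does not follow from smoothness of the control. The construction also covers the symmetric stress tensor and the Navier–Stokes equations with constant density.

*Key words and phrases.* Multi-phase fluids, optimal control, higher integrability, transported viscosity, laminates.

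## 1. Introduction

This work concerns the regularity of the states of the control system

$$
\begin{cases}
\mathbf y_t-\operatorname{div}(\eta\nabla \mathbf y)+\nabla p=\mathbf u,\qquad \operatorname{div}\mathbf y=0,\\
\eta_t+\mathbf y\cdot\nabla\eta=0,\\
\mathbf y|_{\partial\Omega}=\mathbf 0,\qquad \mathbf y|_{t=0}=\mathbf y_0,\qquad \eta|_{t=0}=\eta_0 .
\end{cases}\tag{1.1}
$$

The equations hold in $Q=(0,T)\times\Omega$, with $\Omega\subset\mathbb R^2$ a bounded Lipschitz domain. The unknowns are the velocity $\mathbf y$, the pressure $p$ and the viscosity $\eta$. The force $\mathbf u$ is the control, and $0<m\le\eta_0\le M$.

Kunisch and Lu [9] studied tracking problems for (1.1) by adding a diffusion term $-\epsilon\triangle\eta$ to the transport equation. Their solutions of (1.1) satisfy $\nabla\mathbf y\in L^2(Q)$, and their stronger estimates [9, Theorem 4.7] depend on $\epsilon$. Their proof that the optimal values converge uses

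$$\nabla \mathbf y\in L^3(Q).\tag{1.2}$$

This property is either enforced by a cubic term in the cost [9, (5.1)] or assumed [9, Remark 5.1]. We ask whether (1.2), or any fixed improvement of the exponent $2$, follows from the equations when the control and the initial velocity are smooth.

The answer is negative. Given $q>2$ and a sufficiently large contrast $M/m$, Theorem 4.1 provides $\eta_0$ with values in $[m,M]$, an arbitrarily small control $\mathbf u\in C^\infty(\overline Q)$, and a solution with $\mathbf y_0=\mathbf 0$ such that

$$\int_\Omega|\nabla \mathbf y(t)|^q\,dx=\infty\qquad\text{for every }t\in(0,T].\tag{1.3}$$

Moreover, no other velocity with gradient in $L^q$ transports the same viscosity.

A heuristic count explains the difficulty. At bounded dissipation, a region with strain rate $K$ has area $O(K^{-2})$. The flow deforms the viscosity pattern in this region within a time $1/K$. One such event contributes only $O(K^{q-3})$ to $\int_Q|\nabla\mathbf y|^q$, so transport might be expected to enforce (1.2).

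We overcome this with a relay. A laminate is built from about $K$ fibres. Each fibre amplifies an imposed shear by a factor of order $K$ for a time of order $1/K$, and then the next one takes over. The amplified motion is again close to a shear, so the construction can be repeated inside every fibre. All switching times are encoded in $\eta_0$.

The paper is organized as follows. Section 2 fixes notation and describes how laminates move. Section 3 constructs the relay at the level of ordinary differential equations. Section 4 turns it into an exact solution with a smooth force. Section 5 draws consequences for the control problems of [9].

We finish with comments on earlier work. The regularity of weak solutions with transported viscosity is discussed by Lions [11]. Positive results are due to Desjardins [5] for small contrast, and to Liao and Zimmermann [10] for large jumps under tangential regularity and a smallness condition.

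For elliptic equations, Meyers [12] proved a gain of integrability that depends on the contrast; see [10, Lemma 1.2] for the Stokes operator. Faraco [6] and Astala, Faraco and Székelyhidi [2] showed the limits of this gain by iterated lamination, and the idea of concentrating gradients through nested laminates is taken from there. The closest result known to us is that of He and Liao [7], also recalled in [10, (1.26)]. They find a coefficient with values in $\{K^{-1},K\}$ for which the stationary Stokes equations have solutions outside $W^{1,2K/(K-1)}_{loc}$. That coefficient is not required to solve the transport equation, which is the obstacle addressed here.

We also use the classical lamination formulas [13] (see [4] for finite deformations), two-scale expansions [3], and summation over shrinking disjoint supports as in [1].

## 2. Preliminaries and Notations

As in [9], $\mathbf V$ is the space of solenoidal fields in $\mathbf H^1_0(\Omega)$, and $\mathbf V^*$ is its dual. We write $(\nabla\mathbf y)_{ij}=\partial_jy_i$, $v^\perp=(-v_2,v_1)$ and $\mathbb T=\mathbb R/\mathbb Z$. The momentum equation is taken in the more general form

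$$\mathbf y_t+\iota\,\mathbf y\cdot\nabla\mathbf y-\operatorname{div}(\eta\,S\nabla\mathbf y)+\nabla p=\mathbf u,\qquad\iota\in\{0,1\},\tag{2.1}$$

with one of the two laws

$$\text{(G)}\quad SA=A,\qquad\qquad\text{(D)}\quad SA=A+A^T.$$

System (1.1) is the case (G), $\iota=0$. Since $T$ is arbitrary, rescaling time and the unknowns allows us to assume $m=1$.

For trace-free $2\times2$ matrices put $\langle A,B\rangle=SA:B$ and $[A]=\langle A,A\rangle^{1/2}$. For a unit vector $e$ put $N_e=e\otimes e^\perp$, so that $[N_e]=1$. We abbreviate $N=N_{(1,0)}$. A quadratic form and its symmetric bilinear form are denoted by the same letter.

Two elementary facts will be needed.

- **Perturbed minimizers.** Let $E_0\ge0$ be a quadratic polynomial with principal part $E_0^{(2)}$ and minimizer $v_0$, and let $E_0(v_0)\le\Lambda$. Suppose $|E-E_0|\le\kappa(E_0+\Lambda)$ with $\kappa\le\frac12$. Then every minimizer $v$ of $E$ satisfies
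$$E_0^{(2)}(v-v_0)=E_0(v)-E_0(v_0)\le8\kappa\Lambda.\tag{2.2}$$
This follows directly from $E(v)\le E(v_0)$.

- **First integrals** (Kamke [8]). Let $e$ be a smooth unit vector field on $\mathbb R^2$. On any disc there is a smooth $\phi$ whose gradient is a positive multiple of $e^\perp$. Indeed, by the Poincaré–Bendixson theorem every forward orbit leaves the closed disc. Thus $e\cdot\nabla\psi=-\operatorname{div}e$ is solvable there: split the right side by a partition of unity, and integrate each piece along a flow box that ends outside the disc. The field $\exp(\psi)e$ is solenoidal, and its stream function gives $\phi$.

A *laminate of rank $k$* is a tuple $z=(h,\omega,\vartheta_1,\dots,\vartheta_k)$ of bounded measurable real functions on $\mathbb T^k$, where $\vartheta_j$ depends only on $\theta_1,\dots,\theta_{j-1}$, and

$$1\le h\le M,\qquad0\le\omega\le1,\qquad\omega\,(h-1)=0.$$

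Here $h$ is the viscosity and $e_j=(\cos\vartheta_j,\sin\vartheta_j)$ is the direction of the layers at level $j$. The function $\omega$ only marks part of the fluid of viscosity $1$.

For $k\ge1$, fixing $\theta_1$ gives a laminate $\zeta(\theta_1)$ of rank $k-1$, called a *layer* of $z$. The dissipation is $W_z(A)=h[A]^2$ for $k=0$, and recursively

$$W_z(A)=\min\Big\{\int_{\mathbb T}W_\zeta(A+\gamma N_{e_1})\,d\theta_1:\ \int_{\mathbb T}\gamma\,d\theta_1=0\Big\}.$$

The minimizer is characterized by the condition that the *traction* $\tau=W_\zeta(A+\gamma N_{e_1},N_{e_1})$ does not depend on $\theta_1$. Thus

$$\gamma=\frac{\tau-W_\zeta(A,N_{e_1})}{W_\zeta(N_{e_1})},\tag{2.3}$$

with $\tau$ determined by $\int\gamma=0$. Put $A_0=A$ and $A_1=A+\gamma N_{e_1}$. Repeating this inside the layers defines the *local gradients* $A_j(\theta_1,\dots,\theta_j)$. The stress is $\Sigma_zA=\int h\,SA_k\,d\theta$. By induction,

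$$\int A_k=A,\qquad W_z(A)=\int h[A_k]^2,\qquad\Sigma_zA:B=W_z(A,B),$$

$$\Big(\int h^{-1}\Big)^{-1}[A]^2\le W_z(A)\le\Big(\int h\Big)[A]^2.\tag{2.4}$$

The form $W_z$ is monotone in the forms $W_\zeta$. For $k=1$ and $\Gamma=\langle A,N_{e_1}\rangle$,

$$W_z(A)=\Big(\int h\Big)[A-\Gamma N_{e_1}]^2+\Big(\int h^{-1}\Big)^{-1}\Gamma^2.\tag{2.5}$$

A laminate is *driven* by a continuous trace-free $A(t)$ if $h$ and $\omega$ are constant in time and each direction turns as a material line:

$$\dot\vartheta_j=e_j^\perp\cdot A_{j-1}e_j .\tag{2.6}$$

We write this system as $\dot z=G_zA$. It is linear in $A$, so it is invariant under reparametrization and reversal of time.

**Lemma 2.1.** *System (2.6) has a unique global solution, and $|A_j|\le C(k,M)|A|$. Smooth data give smooth solutions, which depend smoothly on parameters. If the initial laminates converge in $L^1(\mathbb T^k)$, then so do the $A_k(t)$, locally uniformly in $t$.*

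*Proof.* By (2.3), the $A_j$ are obtained from $h$, $\cos\vartheta_i$ and $\sin\vartheta_i$ by finitely many sums, products, partial averages and divisions. By (2.4) all denominators lie in $[1/M,M]$. Hence $z\mapsto A_j$ is bounded, Lipschitz in $L^\infty$ and in $L^1$, and smooth on every $C^r(\mathbb T^k)$. Derivatives of order $r$ enter the $r$ times differentiated system linearly. Picard's theorem and Gronwall's inequality give all assertions. □

## 3. Persistent Strain Concentration in Laminates

**Theorem 3.1** (Relay). *Let $q>2$ and let $S$ be either law. There are $M_0>1$ and $\ell>0$ with the following property. For every $H>0$ there is a smooth laminate $z_*$ of some rank $k$, with $h\le M_0$, which satisfies*

$$\int_{\mathbb T^k}\omega\,|A_k(t)|^q\,d\theta\ge H\qquad\text{for all }0\le t\le\ell\tag{3.1}$$

*when driven by the constant shear $N$.*

The proof occupies Subsections 3.1–3.3. We first fix a small $\delta>0$ and then a large integer $K$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $K\to\infty$ at fixed $\delta$, uniformly in the rank.

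### 3.1. Cells, Fibres and Slabs

We use the following parameters.

| law | $\nu$ | $M_0$ | $\vartheta_*$ | $(s_0,\varphi_0)$ |
|---|---|---|---|---|
| (G) | $1$ | $6K^2$ | $\pi/2$ | $(1,K^{-1})$ |
| (D) | $K^{1/2}$ | $K^{3/2}/\delta$ | $\pi/4$ | $(K^{-1/2},0)$ |

Put $\mu=\nu/(K\log K)^2$ and $L=C_1K$, where the absolute integer $C_1$ comes from Lemma 3.2.

A *cell of generation* $0$ is fluid of viscosity $1$. Cells of generation $n\ge1$ are built in three levels.

- A *slab* has direction $b$ and three layers. They are fluid of viscosity $M_0$ with volume fraction $\frac12$, fluid of viscosity $\nu$ with fraction $\frac12-\delta/\nu$, and a cell of generation $n-1$, the *child*, with fraction $\delta/\nu$.
- A *fibre* has direction $a$ and two layers of fraction $\frac12$, namely a slab and fluid of viscosity $\nu$.
- A *cell* has direction $e$. Its layers are $L$ fibres, each of fraction $\mu$, and fluid of viscosity $1$.

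Every cell, fibre and slab in this finite tree has its own direction. Regarding pure fluid as a laminate with identical layers, we obtain a laminate of rank $3n$ made of step functions.

### 3.2. A-priori Estimate for a Single Fibre

Consider a fibre as a layer of a laminate with direction $e$, gradient $A$ and traction $\tau$. Time is denoted by $\sigma$, and differentiation by a prime. In the frame $(e,e^\perp)$ write

$$a\parallel(s,1),\qquad b\parallel(1,\varphi),\qquad d=e\cdot Ae,\qquad r=e^\perp\cdot Ae.$$

Let $A_f$, $B$ be the gradients of the fibre and its slab, and let $W_f$, $W_b$ be their dissipation forms. Put

$$\Gamma=\langle B,N_b\rangle,\qquad B^\circ=B-\Gamma N_b,\qquad\tau_b=W_b(B,N_b).$$

**Lemma 3.2.** *There are absolute constants $0<c_1<1$ and $C_1\in\mathbb N$ such that the following holds for small $\delta$ and large $K$. Let $I\subset[-\delta,\delta]$ be an interval containing $0$, and let $(s,\varphi)=(s_0,\varphi_0)$ at $\sigma=0$. Assume that on $I$ we have $|\tau|\le2$ and*

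$$|d|+|r-1|\le5\delta\ \text{ for (G)},\qquad|d-\tfrac12|\le5\delta\ \text{ for (D)}.\tag{3.2}$$

*Then, whatever laminate with $1\le h\le M_0$ is used as the child,*

$$W_f(A_f)\le\frac{CK^2}{\nu(1+K|\sigma|)}\quad\text{on }I,\tag{3.3}$$

$$[B^\circ]\le C,\qquad c_1K\le|\tau_b|\le(C_1-1)K\quad\text{for }\sigma\in I,\ |\sigma|\le c_1/K.\tag{3.4}$$

*Proof.* The form of the child lies between $[\,\cdot\,]^2$ and $M_0[\,\cdot\,]^2$. Monotonicity and (2.5) give, for all trace-free $B$,

$$W_b(B)=(1+O(\delta))\Big(\frac{M_0}2[B^\circ]^2+2\nu\Gamma^2\Big).\tag{3.5}$$

In the frame $(e,e^\perp)$ there are numbers $g,w$ such that

$$A_f=\begin{pmatrix}d&g-r\\ r&-d\end{pmatrix},\qquad B=A_f-wN^s,\qquad N^s=\begin{pmatrix}s&-s^2\\1&-s\end{pmatrix}.$$

By the traction conditions, $(g,w)$ minimizes $E-2\tau g$, where

$$E=\tfrac\nu2[A_f+wN^s]^2+\tfrac12W_b(B).$$

At the minimizer $E=W_f(A_f)$. For $P=b\cdot Bb$ and $R=b^\perp\cdot Bb$ one computes

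$$
\begin{aligned}
(1+\varphi^2)P&=(d-ws)(1-\varphi^2)+(g-w+ws^2)\varphi,\\
(1+\varphi^2)(R-r)&=-w(1-s\varphi)^2-2d\varphi-g\varphi^2.
\end{aligned}\tag{3.6}
$$

The frame turns at rate $r$, so (2.6) becomes

$$s'=g+2ds,\qquad\varphi'=(1+\varphi^2)(R-r).\tag{3.7}$$

*Law (G).* Here $[B^\circ]^2=2P^2+R^2$. We work on the maximal interval around $0$ on which $|s|\le2$ and $|\varphi|\le2\delta$. Put $\xi=K\varphi$ and $\hat g=g/K$, and use $(\hat g,R)$ as unknowns in place of $(g,w)$. By (3.6),

$$|w|\le C(1+|R|+\delta^2|g|),\qquad P=\xi_1\hat g+s_1R-s_2,$$

where $\xi_1=(1+O(\delta))\xi$ and $s_1,s_2=s+O(\delta)$ do not depend on the unknowns. The polynomial

$$E_0=\tfrac32K^2(\hat g^2+R^2+2P^2)$$

is minimal at $(\hat g,R)=2s_2(\xi_1,s_1)/(1+2\xi_1^2+2s_1^2)$. Its minimum is at most $\Lambda=CK^2/(1+\xi^2)$, and $\Lambda\ge c\delta^{-2}$.

We have $[A_f+wN^s]=|g|+O(1+|w|)$ and $\Gamma=(1+O(\delta))g+O(1+|w|)$. Young's inequality and (3.5) therefore give

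$$|E-E_0|+2|\tau g|\le C\delta E_0+C\delta^{-1}(1+w^2)\le C\delta(E_0+\Lambda).$$

Put $\Delta=1+2\xi^2+2s^2$. By (2.2), the true minimizer satisfies $E+E_0\le C\Lambda$ and

$$\hat g=\frac{2\xi s}{\Delta}+O\Big(\frac{\sqrt\delta}{1+|\xi|}\Big),\qquad R=\frac{2s^2}{\Delta}+O(\sqrt\delta).$$

Inserting this in (3.7), we obtain

$$-\varphi'=\frac{1+2\xi^2}{\Delta}+O(\sqrt\delta)\in\Big[\frac1{10},\frac{11}{10}\Big],\qquad\frac{ds}{d\xi}=-\frac{2\xi s}{1+2\xi^2}+O\Big(\frac{\sqrt\delta}{1+|\xi|}\Big).$$

Thus $s\sqrt{1+2\xi^2}$ has derivative $O(\sqrt\delta)$ with respect to $\xi$. Since $s=\xi=1$ at $\sigma=0$,

$$s=\sqrt3\,(1+2\xi^2)^{-1/2}+O(\sqrt\delta).$$

Both assumed bounds hold strictly, and so they hold on all of $I$. Now $|\xi-1|\ge K|\sigma|/10$ gives (3.3), and $E_0\le CK^2$ gives $[B^\circ]\le C$. For $|\sigma|\le1/(2K)$ we have $0.4\le\xi\le1.6$. Hence $\hat g\ge c$ and $\nu|\Gamma|\ge cK$ there.

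*Law (D).* Here $[B^\circ]^2=4P^2$, and $r$ drops out of both $E$ and (3.7). Put

$$V=\Big(\frac{s-\varphi}{\sqrt2},\,s+\varphi\Big),\qquad\Xi=\Big(\frac{g+w}{\sqrt2},\,g-w\Big),\qquad\rho=|V|.$$

Regard $\Phi=s\varphi+\frac12\varphi^2$ as a quadratic form in $V$. It is nondegenerate, so $c\rho\le|\nabla\Phi|\le C\rho$.

We work on the maximal interval around $0$ on which $\delta^{1/4}K^{-1/2}\le\rho\le\delta^{1/4}$. From the formula for $B$ and (3.6), (3.7),

$$|V'-\Xi|+|\Gamma-\Xi_2|\le C(\rho+\rho^2|\Xi|),\qquad P=d_1+l\cdot\Xi,$$

where $d_1=d+O(\rho^2)$ and $l=\nabla\Phi+O(\rho^3)$ do not depend on $\Xi$. The polynomial

$$E_0=\nu\big(|\Xi|^2+K\delta^{-1}P^2\big)$$

is minimal at $\Xi=-d_1l/(|l|^2+\delta/K)$. Its minimum is at most $\Lambda=C\nu/\rho^2$. By (3.5),

$$|E-E_0|+2|\tau g|\le C\delta E_0+C\nu(1+|\Xi|+\rho^2|\Xi|^2)\le C\delta^{1/4}(E_0+\Lambda).$$

We apply (2.2) and use $\delta/K\le\delta^{1/2}\rho^2$. The true minimizer satisfies $E+E_0\le C\Lambda$, and both $\Xi$ and $V'$ equal

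$$-\frac{\nabla\Phi}{2|\nabla\Phi|^2}+O\Big(\frac{\delta^{1/8}}\rho\Big).\tag{3.8}$$

Hence $\Phi'\le-\frac13$ and $|(\rho^2)'|\le C$. At $\sigma=0$ we have $\Phi=0$ and $\rho^2=3/(2K)$. It follows that $C\rho^2\ge|\Phi|\ge|\sigma|/3$ and $|\rho^2-3/(2K)|\le C|\sigma|$. Together these give

$$c(K^{-1}+|\sigma|)\le\rho^2\le C(K^{-1}+|\sigma|).$$

Again the assumed bounds hold strictly, and so on all of $I$. Since $\nu^2=K$, we obtain (3.3) and $P^2\le C\delta$.

For $|\sigma|\le c/K$ with $c$ small, $|V(\sigma)-V(0)|$ is a small multiple of $K^{-1/2}$. Then $\partial\Phi/\partial V_2=\frac12s+\varphi\ge\frac14K^{-1/2}$, and (3.8) gives $\nu|\Gamma|\ge cK$.

*Conclusion.* For both laws $W_b(B)\le CK^2/\nu$ and $W_b(N_b)\le3\nu$, so $|\tau_b|\le CK$. Polarizing (3.5) gives $\tau_b=2\nu\Gamma+O(\delta K)$. This proves (3.4) for small $\delta$. □

### 3.3. Proof of Theorem 3.1

We assume in addition that $\delta\le c_1^2/8$. Drive a cell of generation $n$, the *root*, by $N$ for $t\ge0$. For a cell $\mathsf c$ in its tree, let $A_{\mathsf c}$ be its gradient and $W_{\mathsf c}$ its form. Let $b_{\mathsf c}$ be the direction of the slab containing it, with $b_{\mathsf c}=(1,0)$ for the root.

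*Step 1. Bounds valid for all directions.* By (2.4),

$$W_{\mathsf c}(A)\le(1+L\mu M_0)[A]^2=o(K)[A]^2,\qquad W_f(A)\ge\tfrac\nu2[A]^2.\tag{3.9}$$

By the Cauchy–Schwarz inequality, the fibres of $\mathsf c$ therefore satisfy

$$\mu\sum_f[A_f]\le\big(2L\mu\,W_{\mathsf c}(A_{\mathsf c})/\nu\big)^{1/2}=o(1)[A_{\mathsf c}].$$

The gradient $A'$ in the layer of viscosity $1$ is given by $(1-L\mu)A'=A_{\mathsf c}-\mu\sum_fA_f$. Consequently

$$[A']\le(1+o(1))[A_{\mathsf c}],\qquad|\tau|=|\langle A',N_e\rangle|\le2[A_{\mathsf c}].\tag{3.10}$$

*Step 2. Choice of the initial directions.* For arbitrary initial angles we give each cell a starting time $t_{\mathsf c}$, a deadline $T_{\mathsf c}$ and a clock

$$\sigma_{\mathsf c}(t)=\int_{t_{\mathsf c}}^t\max\{[A_{\mathsf c}],1\}\,dt'.$$

For the root, $t_{\mathsf c}=0$ and $T_{\mathsf c}=4\delta$. For the children $\mathsf c_0,\dots,\mathsf c_{L-1}$ of $\mathsf c$ we set

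$$t_{\mathsf c_i}=\min\Big\{\sigma_{\mathsf c}^{-1}\Big(\frac{i\delta}{2L}\Big),\,T_{\mathsf c}\Big\},\qquad\sigma_{\mathsf c}(T_{\mathsf c_i})=\sigma_{\mathsf c}(t_{\mathsf c_i})+\frac{c_1}K.\tag{3.11}$$

These times are bounded continuous functions of the initial angles. For every cell $\mathsf c$ of positive generation we require the following.

- At time $t_{\mathsf c}$, the angle of its direction $e$ exceeds that of $b_{\mathsf c}$ by $\vartheta_*$.
- At time $t_{\mathsf c_i}$, the angles of $a$ and $b$ in its $i$-th fibre exceed that of $e$ by $\operatorname{arccot}s_0$ and $\arctan\varphi_0$.

There is one condition for each angle. It prescribes, at one of the above times, the difference between that angle and the angle of an ancestor (zero for the root).

Let $\boldsymbol\vartheta$ be the vector of real initial angles. By Lemma 2.1 all angular velocities are bounded independently of $\boldsymbol\vartheta$. The conditions thus read $\mathcal L\boldsymbol\vartheta=\mathcal G(\boldsymbol\vartheta)$, where $\mathcal L$ is triangular with unit diagonal and $\mathcal G$ is bounded and continuous. Brouwer's theorem provides a solution, which we fix.

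*Step 3. Passing from a cell to its children.* Call $\mathsf c$ *loaded* if on $[t_{\mathsf c},T_{\mathsf c}]$, with a fixed sign,

$$[A_{\mathsf c}]\ge1,\qquad\Big[\frac{A_{\mathsf c}}{[A_{\mathsf c}]}\mp N_{b_{\mathsf c}}\Big]\le\delta,\qquad\text{and}\qquad\int_{t_{\mathsf c}}^{T_{\mathsf c}}\frac{W_{\mathsf c}(A_{\mathsf c})}{[A_{\mathsf c}]}\,dt\ge4\delta.\tag{3.12}$$

The root is loaded. For a loaded cell of positive generation we make two claims.

1. We have $\sigma_{\mathsf c}(T_{\mathsf c})>\delta$, and $W_{\mathsf c}(A_{\mathsf c})\le2[A_{\mathsf c}]^2$ while $0\le\sigma_{\mathsf c}\le\delta$.
2. Every child is loaded, and on $[t_{\mathsf c_i},T_{\mathsf c_i}]$
$$\frac{c_1}2K[A_{\mathsf c}]\le\frac{W_{\mathsf c_i}(A_{\mathsf c_i})}{[A_{\mathsf c_i}]}\le C_1K[A_{\mathsf c}].\tag{3.13}$$

*Proof of claim 1.* Let $J$ be the part of $[t_{\mathsf c},T_{\mathsf c}]$ on which $\sigma_{\mathsf c}\le\delta$. By (3.11) it contains every $t_{\mathsf c_i}$.

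Both $e$ and $b_{\mathsf c}$ turn as material lines of $A_{\mathsf c}$. Their relative angular velocity is at most $2[A_{\mathsf c}]$, so on $J$ the angle between them stays within $2\delta$ of $\vartheta_*$. By (3.12), one of the matrices $\pm A_{\mathsf c}/[A_{\mathsf c}]$ then satisfies (3.2).

In view of (3.10), Lemma 3.2 applies to the $i$-th fibre on $J$, in the time variable $\pm(\sigma_{\mathsf c}-\sigma_{\mathsf c}(t_{\mathsf c_i}))$. Summing over the layers gives

$$\frac{W_{\mathsf c}(A_{\mathsf c})}{[A_{\mathsf c}]^2}\le1+o(1)+\frac C{\log^2K}\sum_{i=0}^{L-1}\frac1{1+K|\sigma_{\mathsf c}-\sigma_{\mathsf c}(t_{\mathsf c_i})|}.\tag{3.14}$$

Integrate over $J$ with respect to $d\sigma_{\mathsf c}=[A_{\mathsf c}]\,dt$. Wherever the $t_{\mathsf c_i}$ lie, the result is at most $\delta+o(1)<4\delta$. By (3.12), $J$ is therefore a proper part of $[t_{\mathsf c},T_{\mathsf c}]$, that is, $\sigma_{\mathsf c}(T_{\mathsf c})>\delta$.

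It follows that $\sigma_{\mathsf c}(t_{\mathsf c_i})=i\delta/(2L)$ for all $i$. For these equally spaced points the sum in (3.14) is at most $C\delta^{-1}\log K$. This proves claim 1.

*Proof of claim 2.* By claim 1 and $c_1/K\le\delta/2$, the interval $[t_{\mathsf c_i},T_{\mathsf c_i}]$ lies in $J$, and (3.4) holds on it. Divide all gradients by $[A_{\mathsf c}]$. Write $\hat A=B^\circ+\gamma N_b$ for the gradient of the child and $W$ for its form.

Since $\tau_b=W(\hat A,N_b)$, estimates (3.4) and (3.9) give $c_1K\le o(K)[\hat A]$. Thus $[\hat A]\to\infty$ as $K\to\infty$, while $[B^\circ]\le C$. This gives the first two conditions in (3.12), and the sign is constant by continuity. Moreover,

$$0\le W(\hat A)=\gamma\tau_b+W(\hat A,B^\circ),\qquad|\gamma|=(1+o(1))[\hat A],\qquad|W(\hat A,B^\circ)|\le o(K)[\hat A].$$

Hence $W(\hat A)/[\hat A]=|\tau_b|+o(K)$, which proves (3.13). By (3.11) and (3.13), the integral in (3.12) for the child is at least $c_1^2/2\ge4\delta$. This proves claim 2, and so every cell is loaded.

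*Step 4. Amplification at every time.* Let $\mathsf c$ have positive generation, and let $0\le\sigma_{\mathsf c}(t)\le\delta/2$. Choose $i$ with

$$0\le\sigma_{\mathsf c}(t)-\frac{i\delta}{2L}\le\frac\delta{2L}.$$

Then $t\in[t_{\mathsf c_i},T_{\mathsf c_i}]$. By (3.13) and (2.4), $[A_{\mathsf c_i}]\le L[A_{\mathsf c}]$ on this interval, and hence $0\le\sigma_{\mathsf c_i}(t)\le\delta/2$.

The bound $W_{\mathsf c_i}(A_{\mathsf c_i})\le2[A_{\mathsf c_i}]^2$ holds at time $t$, by claim 1 or trivially in generation $0$. Together with (3.13) it yields

$$[A_{\mathsf c_i}(t)]\ge\frac{c_1K}4[A_{\mathsf c}(t)].$$

We iterate from the root. For every $t\in[0,\delta/2]$, some cell of generation $0$ has $[A]\ge(c_1K/4)^n$. Its volume fraction is $(\mu\delta/2\nu)^n$. Therefore

$$\int_{\{h=1\}}[A_{3n}(t)]^q\,d\theta\ge\Big(\frac{\delta\,(c_1/4)^q\,K^{q-2}}{2\log^2K}\Big)^n.$$

Fix $K$ so large that the base is at least $2$, and put $\ell=\delta/2$. This fixes $M_0$ independently of $n$.

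Finally, mollify the step functions $h$ and $\vartheta_j$ at $t=0$. The mollified viscosity equals $1$ on an open set that fills almost all of $\{h=1\}$. Choose a smooth $\omega$ supported in this open set and equal to $1$ on almost all of it. By Lemma 2.1 and $[A]\le\sqrt2|A|$, estimate (3.1) holds when $n$ is large and the mollification is fine enough. □

## 4. Irregular Solutions with Smooth Controls

**Theorem 4.1** (No $L^q$ gradient at any positive time). *Let $q>2$, let $S$ be either law, and let $\iota\in\{0,1\}$. Assume $M/m\ge M_0$, with $M_0$ from Theorem 3.1, and fix $x_*\in\Omega$. Then there are $\eta_0$, a control $\mathbf u\in C^\infty(\overline Q)$, and a weak solution $(\eta,\mathbf y)$ of (1.1), with momentum equation (2.1) and $\mathbf y_0=\mathbf 0$, such that:*

1. *$m\le\eta\le M$ and $\mathbf y\in C([0,T];\mathbf V)\cap H^1(0,T;\mathbf V^*)$. Both are smooth for $x\ne x_*$. The functions $\mathbf u$, $\mathbf y$ and $\eta-m$ vanish outside a compact subset of $\Omega$.*
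2. *$\nabla\mathbf y(t)\notin L^q(\Omega)$ for every $t\in(0,T]$.*
3. *If $t\in(0,T]$ and $\mathbf v\in\mathbf H^1_0(\Omega)$ satisfies $\eta_t(t)+\mathbf v\cdot\nabla\eta(t)=0$ a.e., then $\nabla\mathbf v\notin L^q(\Omega)$.*

*The control can be chosen arbitrarily small in any prescribed $C^r$ norm.*

For the proof we take $m=1$, and we fix a closed disc $D$ and a time $0<t_0<T/2$. A *flow of rank $k$* is a triple $(\mathbf y,p,z)$ on $[0,T]\times\mathbb R^2$, where $z(t,x)$ is a laminate of rank $k$. It is required to be smooth in all variables and to satisfy

$$\operatorname{div}\mathbf y=0,\qquad z_t+\mathbf y\cdot\nabla z=G_z\nabla\mathbf y.$$

We also require that $\mathbf y$ and $p$ vanish for $t\le t_0$, and that $\mathbf y$, $p$, $h-1$ and $\omega$ vanish for $x\notin D$. The *force* of the flow is

$$\mathbf u=\mathbf y_t+\iota\,\mathbf y\cdot\nabla\mathbf y-\operatorname{div}(\Sigma_z\nabla\mathbf y)+\nabla p.$$

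With the local gradients generated by $A=\nabla\mathbf y$, put

$$I_2(t)=\int_D\int_{\mathbb T^k}[A_k]^2\,d\theta\,dx,\qquad I_q(t)=\int_D\int_{\mathbb T^k}\omega|A_k|^q\,d\theta\,dx.$$

A flow of rank $0$ is a smooth solution of (2.1) and the transport equation, with $\eta=h$. In that case $I_2=\|\nabla\mathbf y\|_{L^2}^2$ for both laws.

### 4.1. A Flow of High Rank with Small Force

The stress of $z_*$ varies very rapidly in time, so a direct spatial cutoff could require a large force. We avoid this by mixing copies of $z_*$ that are at different stages of their evolution.

**Lemma 4.2.** *For all $r\in\mathbb N$ and $\kappa,H>0$ there is a flow of some rank, with $h\le M_0$, such that*

$$\|\mathbf u\|_{C^r}<\kappa,\qquad\max_{[0,T]}I_2<\kappa^2,\qquad\min_{[2t_0,T]}I_q>H.\tag{4.1}$$

*Proof.* For a laminate $z$ with $h\le M_0$ put

$$f(z)=1/W_z(N),\qquad F(z)=f(z)\,\Sigma_zN.$$

By (2.4), $1/M_0\le f\le1$ and $|F|\le2M_0$, whatever the rank. Let $\mathcal U_s$ be the flow of the equation $dz/ds=f(z)G_zN$, which describes shearing at unit traction.

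Let $z_*$ be a laminate from Theorem 3.1, to be selected at the end. Since $f\le1$, each $\mathcal U_sz_*$ with $0\le s\le\ell$ is one of the states covered by (3.1).

We may assume $D=\{|x|\le4\varrho\}$. Choose smooth cutoffs $\psi_1,\psi_2$ with values in $[0,1]$ and support in $\{|x|<2\varrho\}$, such that $\psi_1=1$ for $|x|\le\varrho$ and $\psi_2=1$ on $\operatorname{supp}\psi_1$. Choose a probability density $\rho\in C_0^\infty(0,\frac12)$ and a cutoff $\chi\in C_0^\infty(0,\frac12)$ equal to $1$ on its support.

Write $\mathcal U_{\ell\theta}z_*=(h,\omega,\boldsymbol\vartheta(\theta))$. For $\theta\in\mathbb T$ and $0\le\beta\le\frac12$ define

$$\zeta(x,\theta)=\big(1+\psi_2\chi\,(h-1),\ \psi_2\chi\,\omega,\ \chi\,\boldsymbol\vartheta(\theta)\big),$$

$$\rho_\beta(x,\theta)=(1-\beta)\big(\psi_1\rho(\theta)+(1-\psi_1)\rho(\theta-\tfrac12)\big)+\beta,$$

$$(\bar f,\bar F)(x,s)=\int_{\mathbb T}(f,F)\big(\mathcal U_s\zeta(x,\theta)\big)\,\rho_\beta(x,\theta)\,d\theta.$$

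For $\beta=0$ the last expression equals

$$\psi_1(x)\int\rho(\theta)\,(f,F)(\mathcal U_{s+\ell\theta}z_*)\,d\theta+(1-\psi_1(x))\,(1,SN).$$

All derivatives in $s$ can be moved onto $\rho$. Its $C^{r+1}(D\times[0,\ell])$ norm is therefore bounded **independently of $z_*$**. The dependence on $\beta$ is affine. Hence the same bound, increased by $1$, holds for some $\beta>0$ depending on $z_*$, and we fix such a $\beta$.

Let $z(0,x)$ be the laminate with direction $(1,0)$ whose layers $\zeta(x,\theta)$ have the fractions $\rho_\beta\,d\theta$. Since $\rho_\beta>0$, the smooth substitution $\theta_1=\int_0^\theta\rho_\beta$ puts it in the form of Section 2.

Let $\mathbf v$ be smooth, solenoidal and supported in $D$, with $\mathbf v=(x_2,0)$ for $|x|\le3\varrho$. Let $\sigma_1$ be smooth and nondecreasing, with $\sigma_1=0$ on $[0,t_0]$ and $\dot\sigma_1=1$ on $[2t_0,T]$. For a small $\kappa_1>0$ put

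$$\sigma=\kappa_1\sigma_1,\qquad\mathbf y=\dot\sigma\,\mathbf v,\qquad p=0,$$

and let $z$ evolve along the trajectories of $\mathbf y$.

A particle starting at $x^0$ with $|x^0|\le2\varrho$ is located at $(x^0_1+\sigma x^0_2,x^0_2)$, and its laminate is driven by $\dot\sigma N$. The direction $(1,0)$ does not turn, and all layers carry the same traction. Hence the layers are $\mathcal U_s\zeta(x^0,\theta)$, where

$$\int_0^s\bar f(x^0,s')\,ds'=\sigma(t),\qquad\Sigma_z\nabla\mathbf y=\dot\sigma\,\frac{\bar F(x^0,s)}{\bar f(x^0,s)}.$$

Here $\dot s\ge\dot\sigma$, and $0\le s\le M_0\sigma\le\ell/2$ for small $\kappa_1$. At all other particles $h=1$ and the stress is $S\nabla\mathbf y$. Consequently $\|\mathbf u\|_{C^r}\le C\kappa_1$, and $I_2\le C\kappa_1^2$ by (2.4), with $C$ independent of $z_*$. We fix $\kappa_1$ so that the first two inequalities in (4.1) hold.

Let $t\ge2t_0$ and $|x^0|\le\varrho$. Layers of total fraction at least $\frac12$ are then in states $\mathcal U_{s+\ell\theta}z_*$ with $s+\ell\theta\le\ell$. They are sheared at the rate $\dot sf\ge\kappa_1/M_0$. If $H'$ is the lower bound in (3.1), then

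$$I_q(t)\ge\tfrac12\pi\varrho^2(\kappa_1/M_0)^qH'.$$

It remains to select $z_*$ with $H'$ large enough. □

### 4.2. Reduction of the Rank

**Lemma 4.3.** *Given a flow of rank $k\ge1$ and $r\in\mathbb N$, there are flows of rank $k-1$, indexed by $\lambda\to0^+$ and with the same bounds on $h$, such that $\mathbf u^\lambda\to\mathbf u$ in $C^r$, and $I_2^\lambda\to I_2$, $I_q^\lambda\to I_q$ uniformly on $[0,T]$.*

*Proof.* Let $e=e_1$, let $\zeta(t,x,\theta)$ be the layers, and let $\gamma(t,x,\theta)$ be given by (2.3). Take a first integral of $e(0,\cdot)$ on a disc larger than $D$, extend it smoothly to $\mathbb R^2$, and transport it by $\mathbf y$. This gives a function $\phi$ with $\phi_t+\mathbf y\cdot\nabla\phi=0$. By (2.6), $n=\nabla\phi$ remains a positive multiple of $e^\perp$ near $D$.

We seek smooth profiles in $(t,x,\theta)$ with zero mean in $\theta$,

$$\Psi=\sum_{j=0}^{r+1}\lambda^j\Psi^j,\qquad\Pi=\sum_{j=0}^{r+1}\lambda^j\Pi^j,$$

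and we put

$$\mathbf y^\lambda=\mathbf y-\lambda^2\nabla^\perp\big(\Psi(t,x,\phi/\lambda)\big),\qquad p^\lambda=p+\Pi(t,x,\phi/\lambda).$$

The field $\mathbf y^\lambda$ is solenoidal. It and its gradient are the values at $\theta=\phi/\lambda$ of

$$Y=\mathbf y-\lambda\Psi_\theta n^\perp-\lambda^2\nabla^\perp\Psi,\qquad\mathcal A=\nabla Y+\lambda^{-1}Y_\theta\otimes n=\nabla\mathbf y+|n|^2\Psi_{\theta\theta}N_e+O(\lambda).$$

The matrix $\mathcal A$ is trace-free. Define $Z$ as the exact solution of

$$Z_t+Y\cdot\nabla Z-\lambda(\nabla^\perp\Psi\cdot n)Z_\theta=G_Z\mathcal A,\qquad Z|_{t=0}=\zeta|_{t=0}.\tag{4.2}$$

By the method of characteristics and Lemma 2.1, $Z$ exists on $[0,T]$ and is smooth in all variables, including $\lambda$ near $0$. Its components $h$ and $\omega$ are constant along characteristics. The laminate $z^\lambda=Z(t,x,\phi/\lambda)$ has rank $k-1$ and solves

$$z^\lambda_t+\mathbf y^\lambda\cdot\nabla z^\lambda=G_{z^\lambda}\nabla\mathbf y^\lambda.$$

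The force $\mathbf u^\lambda$ is the value at $\theta=\phi/\lambda$ of $\mathcal F-\lambda^{-1}\mathcal T_\theta n$, where

$$\mathcal T=\Sigma_Z\mathcal A-(p+\Pi)\,\mathrm{Id},\qquad\mathcal F=Y_t+\lambda^{-1}\phi_tY_\theta+\iota\,\mathcal AY-\operatorname{div}\mathcal T.$$

Both are smooth in $\lambda$ near $0$. Superscripts will denote Taylor coefficients in $\lambda$. The coefficients $Z^j,\mathcal T^j,\mathcal F^j$ involve only the $\Psi^i,\Pi^i$ with $i\le j$. We arrange that

$$\mathcal T^0_\theta n=0,\qquad\mathcal T^j_\theta n=\mathcal F^{j-1}-\int_{\mathbb T}\mathcal F^{j-1}d\theta\qquad(1\le j\le r+1).\tag{4.3}$$

For $j=0$ take $|n|^2\Psi^0_{\theta\theta}=\gamma$. Then $Z^0=\zeta$, and $e\cdot\mathcal T^0n=|n|\tau$ does not depend on $\theta$. The component of (4.3) along $n$ determines $\Pi^0$.

Let $j\ge1$ and put $g=|n|^2\Psi^j_{\theta\theta}$. Take the coefficient of $\lambda^j$ in (4.2), and the component of (4.3) along $e$ integrated once in $\theta$. They have the form

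$$Z^j_t+\mathbf y\cdot\nabla Z^j=\mathcal L_1Z^j+g\,G_\zeta N_e+k_1,\qquad Z^j|_{t=0}=0,$$

$$W_\zeta(N_e)\,g+\mathcal L_2Z^j=k_2+c(t,x).$$

Here $\mathcal L_1$ and $\mathcal L_2$ are the derivatives at $\zeta$ of $Z\mapsto G_Z\mathcal A^0$ and $Z\mapsto W_Z(\mathcal A^0,N_e)$. The terms $k_1,k_2$ are smooth, periodic in $\theta$, and known from the earlier orders.

Since $W_\zeta(N_e)\ge1$, the second equation and the condition $\int g\,d\theta=0$ determine $c$ and $g$ as affine functions of $Z^j(t,x,\cdot)$. These functions are bounded on each space $C^s(\mathbb T^k)$. The first equation then becomes a linear ordinary differential equation along the trajectories of $\mathbf y$, and it has a smooth solution on $[0,T]$. This determines $\Psi^j$, and the component of (4.3) along $n$ determines $\Pi^j$.

For $t<t_0$ and for $x\notin D$ the fluid is at rest. By induction on $j$, all source terms and all $\Psi^j,\Pi^j$ vanish there. So $(\mathbf y^\lambda,p^\lambda,z^\lambda)$ is a flow of rank $k-1$.

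By (4.3),

$$\mathbf u^\lambda=\sum_{j=0}^r\lambda^j\int_{\mathbb T}\mathcal F^j\,d\theta+\lambda^{r+1}\mathcal E(\lambda,t,x,\phi/\lambda)$$

with a smooth periodic $\mathcal E$. Since $\int\mathcal F^0d\theta=\mathbf u$, we obtain $\|\mathbf u^\lambda-\mathbf u\|_{C^r}=O(\lambda)$.

Finally, $Z=\zeta+O(\lambda)$ and $\mathcal A=A_1+O(\lambda)$ uniformly. Up to a uniformly small error, the integrands of $I^\lambda_2$ and $I^\lambda_q$ are thus those of $I_2$ and $I_q$ evaluated at $\theta_1=\phi/\lambda$. Because $\nabla\phi\ne0$ on $D$, periodic averaging gives the convergence of the integrals, uniformly in $t$. □

### 4.3. Proof of Theorem 4.1

*Step 1. One disc.* Start from Lemma 4.2 and apply Lemma 4.3 finitely many times. The inequalities (4.1) are strict, so they can be preserved at each application. We obtain a smooth solution $(\eta,\mathbf y,p,\mathbf u)$ that satisfies them.

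Let $X_t$ be the flow map of $\mathbf y$. We have $\eta_0=1$ on the open set $U=\{\omega(0,\cdot)>0\}$. For a suitable open set $U'\Subset U$,

$$\int_{X_t(U')}|\nabla\mathbf y(t)|^q\,dx>H\qquad(2t_0\le t\le T).\tag{4.4}$$

*Step 2. Excluding other velocities.* Choose $0\le\chi_j\in C_0^\infty(U)$ equal to $2+\sin jx_1+\sin jx_2$ on $U'$. We claim that for large $j$ the following holds. If $t\in[2t_0,T]$, $\mathbf v\in\mathbf H^1_0(\Omega)$ and

$$(\mathbf v-\mathbf y(t))\cdot\nabla(\chi_j\circ X_t^{-1})=0\quad\text{a.e. in }X_t(U'),\tag{4.5}$$

then $\int_\Omega|\nabla\mathbf v|^q>H$.

Otherwise there are counterexamples $(t_j,\mathbf v_j)$ for infinitely many $j$. Extend the $\mathbf v_j$ by zero. Since $q>2$, we may assume that $t_j\to t$, and that $\mathbf v_j\to\mathbf v$ uniformly and weakly in $W^{1,q}$. The continuous fields

$$\mathbf w_j=(\nabla X_{t_j})^{-1}\,(\mathbf v_j-\mathbf y(t_j))\circ X_{t_j}$$

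converge uniformly and satisfy $w_{j,1}\cos jx_1+w_{j,2}\cos jx_2=0$ in $U'$.

Thus $w_{j,1}$ vanishes wherever $\cos jx_1=1$ and $\cos jx_2=0$, and symmetrically for $w_{j,2}$. These points become dense, so $\mathbf v=\mathbf y(t)$ on $X_t(U')$. Weak lower semicontinuity now contradicts (4.4), and the claim follows.

Fix such a $j$. Add a small positive multiple of $\chi_j\circ X_t^{-1}$ to $\eta$, keep $\mathbf y$ and $p$, and redefine $\mathbf u$ by (2.1). The transport equation, the supports, the bounds $1\le\eta\le M_0$ and the inequality $\|\mathbf u\|_{C^r}<\kappa$ are preserved. For the new viscosity, $\eta_t+\mathbf v\cdot\nabla\eta=0$ implies (4.5).

*Step 3. Summation.* Take disjoint closed discs $D_n\subset\Omega\setminus\{x_*\}$ that shrink to $x_*$. Apply Steps 1 and 2 on $D_n$, with $(r,\kappa,H,t_0)$ replaced by $(r+n,\,2^{-n}\kappa,\,n,\,T/(4n))$. Set

$$\mathbf y=\sum_n\mathbf y_n,\qquad\eta=1+\sum_n(\eta_n-1),\qquad\mathbf u=\sum_n\mathbf u_n.$$

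The partial sums are smooth solutions, because the supports are disjoint. The first series converges in $C([0,T];\mathbf V)$, the second boundedly and pointwise, and the third in every $C^s$. Also $\|\mathbf u\|_{C^r}\le\kappa$.

The limit is therefore a weak solution with renormalized $\eta$, and the momentum equation gives $\mathbf y_t\in L^2(0,T;\mathbf V^*)$. Away from $x_*$ the sums are locally finite. This proves assertion 1.

Let $t>0$ and let $\mathbf v$ be as in assertion 3. Step 2 gives $\int|\nabla\mathbf v|^q>n$ for all large $n$, which proves assertion 3. The choice $\mathbf v=\mathbf y(t)$ gives assertion 2. □

**Remark 4.4.** The solutions of Step 1 are smooth. So for $M/m\ge M_0$, even smooth solutions starting from rest admit no bound on $\|\nabla\mathbf y\|_{L^1(0,T;L^q)}$ in terms of $\Omega$, $T$, $m$, $M$ and $\|\mathbf u\|_{C^r}$.

## 5. Consequences for Optimal Control

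We return to (1.1). Let $2<q\le3$ and $M/m\ge M_0$. Let $(\bar\eta,\bar{\mathbf y},\bar{\mathbf u})$ be the solution from Theorem 4.1, and use the data $\mathbf y_0=\mathbf 0$, $\eta_0=\bar\eta(0)$. With the target $\bar\eta$, the two cost functionals of [9] are

$$J_\alpha=\tfrac12\|\eta-\bar\eta\|^2_{L^2(Q)}+\tfrac\alpha2\|\mathbf u\|^2_{L^2(Q)},$$

$$J_{\alpha,\beta}=\tfrac12\|\eta-\bar\eta\|^2_{L^2(Q)}+\tfrac\alpha2\|\mathbf u\|^2_{L^2(\mathbf V^*)}+\tfrac\beta3\|\nabla\mathbf y\|^3_{L^3(Q)}.$$

For $\beta=0$ the last term is omitted. Let $j(\alpha,\beta)$ be the infimum of $J_{\alpha,\beta}$ over the solutions of (1.1). Norms below may take the value $+\infty$.

**Theorem 5.1.** *For these data the following statements hold.*

1. *All minimizers of $J_\alpha$ satisfy $\|\mathbf u_\alpha\|_{L^2(Q)}\le\|\bar{\mathbf u}\|_{L^2(Q)}$, but $\|\nabla\mathbf y_\alpha\|_{L^q(Q)}\to\infty$ as $\alpha\to0^+$.*
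2. *As $\alpha\to0^+$, we have $j(\alpha,0)=O(\alpha)$, whereas $j(\alpha,\alpha)/\alpha\to\infty$.*
3. *If $\mathbf u$ is replaced by $\mathbf u-\bar{\mathbf u}$ in $J_\alpha$, then for every $\alpha>0$ the minimizer is unique and violates (1.2).*
4. *There are $\epsilon_n\to0^+$, initial viscosities $\eta_0^n\in m+C_0^\infty(\Omega)$ with values in $[m,M]$ converging to $\eta_0$ in $L^2$, and controls $\mathbf u^n\to\bar{\mathbf u}$ in $L^2(Q)$, for which the regularized system [9, (3.6)–(3.10)] has solutions with $\|\nabla\mathbf y^n\|_{L^q(Q)}\to\infty$.*

*Proof.* We first show that every sequence of solutions of (1.1) with $\eta^n\to\bar\eta$ in $L^2(Q)$ satisfies

$$\|\nabla\mathbf y^n\|_{L^q(Q)}\to\infty.\tag{5.1}$$

Otherwise a subsequence of the velocities converges weakly to a solenoidal $\mathbf v$ with $\nabla\mathbf v\in L^q(Q)$ and $\bar\eta_t+\operatorname{div}(\bar\eta\mathbf v)=0$. Since $\bar\eta$ is smooth away from $x_*$, this contradicts assertion 3 of Theorem 4.1 for almost every $t$.

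Minimizers of $J_\alpha$ exist by [9, Theorem 4.2]. Comparison with $(\bar\eta,\bar{\mathbf y},\bar{\mathbf u})$ gives

$$\|\eta_\alpha-\bar\eta\|^2_{L^2(Q)}+\alpha\|\mathbf u_\alpha\|^2_{L^2(Q)}\le\alpha\|\bar{\mathbf u}\|^2_{L^2(Q)}.$$

Together with (5.1) this proves statement 1.

The same comparison gives $j(\alpha,0)=O(\alpha)$. If $j(\alpha,\alpha)\le C\alpha$ along a sequence $\alpha\to0^+$, there would be solutions with $\eta\to\bar\eta$ and $\nabla\mathbf y$ bounded in $L^3(Q)$. This contradicts (5.1), and statement 2 follows.

In statement 3 the minimum is zero. It forces $\eta=\bar\eta$ and $\mathbf u=\bar{\mathbf u}$. Uniqueness for the linear Stokes system then gives $\mathbf y=\bar{\mathbf y}$.

For statement 4, let $(\hat\eta^n,\mathbf y^n,\hat{\mathbf u}^n)$ be the smooth partial sums of Subsection 4.3, and put $\eta_0^n=\hat\eta^n(0)$. Let $\eta^{n,\epsilon}$ solve the convection-diffusion equation with velocity $\mathbf y^n$, initial value $\eta_0^n$ and boundary value $m$. The difference $\psi=\eta^{n,\epsilon}-\hat\eta^n$ has zero initial and boundary values and satisfies

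$$\psi_t+\mathbf y^n\cdot\nabla\psi-\epsilon\triangle\psi=\epsilon\triangle\hat\eta^n.$$

Testing with $\psi$ gives $\|\psi\|_{L^\infty(L^2)}\le C_n\epsilon$ and $\|\nabla\psi\|^2_{L^2(Q)}\le C_n\epsilon$. The pair $(\eta^{n,\epsilon},\mathbf y^n)$ solves the regularized system with the control $\hat{\mathbf u}^n-\operatorname{div}(\psi\nabla\mathbf y^n)$. For $\epsilon=\epsilon_n$ small enough, this control is within $1/n$ of $\hat{\mathbf u}^n$ in $L^2(Q)$. □

By statement 4, at large contrast the estimate of [9, Theorem 4.7] has no analogue that is uniform over the admissible approximations, even if its left side is weakened to $\|\nabla\mathbf y\|_{L^q(Q)}$.

**Open Issue.** The construction uses a nonzero force and a viscosity that takes intermediate values. We do not know whether (1.3) can occur for $\mathbf u=\mathbf 0$ and smooth $\mathbf y_0$, or for $\eta_0\in\{m,M\}$. We also leave open whether a minimizer of $J_\alpha$ itself, with $\alpha$ fixed and no reference control, can violate (1.2).
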